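\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{hyp}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\newcommand{\G}{\mathbb G}
\newcommand{\UU}{\mathbb U}
\newcommand{\D}{\mathbb D}
\newcommand{\A}{\mathcal A}
\newcommand{\Kinf}{\mathcal K_\infty}

\title{A Self-Tuning Contraction-Based NMPC Formulation\\ Without a Threshold on the Terminal Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contraction-based Nonlinear Model Predictive Control (NMPC) replaces the usual terminal ingredients by a function $W$ that can be contracted within $N$ steps. The free-horizon scheme of Alamir and its robust extension require a terminal penalty above a threshold, and the latter only guarantees practical stability. We show that the original weight update can fail to give convergence under the assumptions of its arXiv version, and we replace it by a comparison of the optimal cost with the current value of $W$. The setting is that of continuous data, compact constraint sets and a stage cost that is positive definite in the state. If the contraction is achieved by robustly admissible controls whose cost vanishes at the origin, the new controller is input-to-state stable, with no offset, for every initial weight and without knowledge of the contraction factor. Explicit decay and cost bounds hold in the absence of disturbances. In the nominal setting we also show that any continuous positive definite $W$ can be used, provided that the infinite-horizon cost has a $\Kinf$ bound and the horizon is allowed to grow on-line. This fails for bounded horizons.

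\medskip\noindent
\emph{Key words:} Model Predictive Control, Nonlinear Systems, Short Prediction Horizon, Input-to-State Stability.
\end{abstract}

\section{Introduction}
The classical route to a stable NMPC scheme goes through a terminal set and a terminal penalty that is a control-Lyapunov function on this set \cite{Mayne2000}. The terminal set can be dispensed with when the horizon is long enough \cite{Grimm2005,Grune2010}, or when a local control-Lyapunov function is sufficiently weighted. See \cite{Perez2026} for a recent design of the latter kind and \cite{Kordabad2026} for exact conditions for cost descent with a fixed horizon.

Contractive formulations aim at short horizons with neither of the two ingredients. They only ask that some positive definite function $W$ can be reduced by a factor $\gamma<1$ within $N$ steps. Since $W$ may increase on the way, a controller that re-optimizes at each step may postpone the contraction for ever. Many schemes prevent this through an explicit constraint in the optimization problem, combined with multi-step application of the controls or with some bookkeeping across steps \cite{Kothare2000,Lazar2015,Noroozi2019,Furnsinn2022}.

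Alamir \cite{Alamir2016} proposed a formulation that has no such constraint and applies one control at a time. It minimizes $z\Phi+\alpha W$ over the controls and over a free horizon $q\le N$, where $\Phi$ is the accumulated stage cost. The weight $z$ is multiplied by $\beta<1$ whenever $W(x)\le z$. The main result \cite[Proposition 1]{Alamir2016}\footnote{Statements of \cite{Alamir2016} are always quoted from its arXiv version.} asserts asymptotic stability under a local assumption on the controllable part of the state and the condition
\begin{equation}\label{threshold}
\alpha\ge 2N\bar L/(1-\gamma),
\end{equation}
where $\bar L$ bounds the stage cost. Polver et al.\ \cite{Polver2025} extended the scheme to perturbed systems. They keep \eqref{threshold}, impose a positive floor on the weight, and obtain input-to-state \emph{practical} stability. The fixed-horizon variant \cite{Alamir2025} also leads to practical stability.

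The remaining difficulty lies near the origin. If the weight is too large there, the contraction is not worth its cost and the state stalls. If it is too small, the optimizer accepts a large excursion in exchange for a tiny gain on $W$. Both effects occur. A floor on the weight creates spurious equilibria for the nonholonomic system of \cite{Alamir2016} (Proposition \ref{propnonhol}). The rule $W(x)\le z$ can prevent convergence for a plant that is exponentially stable with zero input and meets all the hypotheses of \cite[Proposition 1]{Alamir2016} (Proposition \ref{propcounter}). That statement therefore has to be corrected as well as strengthened.

In the present paper, the weight is lowered only when the optimal cost exceeds the current value of $W$. For continuous data on compact constraint sets, and a stage cost that is positive definite in the state, this gives the following results.
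\begin{enumerate}
\item Suppose that the contraction is achieved by robustly admissible controls whose cost vanishes at the origin. Then the problem of \cite{Alamir2016}, with the new rule, is nominally stabilizing for \emph{every} penalty and initial weight. Condition \eqref{threshold} disappears and $\gamma$, $\bar L$ need not be known. If the weight is lowered only on a suitable range of values of $\Phi$, the closed loop is input-to-state stable with no offset (Proposition \ref{propmain}).
\item Under the same assumptions and without disturbances, the decay and the closed-loop cost are bounded explicitly. Any decay factor above $\gamma^{1/N}$ can be imposed on the optimal cost. Under an integrability condition, the closed-loop cost approaches the infinite-horizon optimum for long horizons and suitable initial weights (Corollary \ref{coropt}).
\item If $W$ can only be decreased by a $\Kinf$ margin, again at vanishing cost, a memoryless version with a weight designed off-line is input-to-state stable. This condition is also necessary for a fixed weight to pass our test at every state (Proposition \ref{propstatic}).
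\item It is conjectured in \cite[Section 6]{Alamir2016} that any positive function can serve as $W$ for a system that MPC provably stabilizes. We prove this for continuous positive definite $W$ and nominal systems with a $\Kinf$ bound on the infinite-horizon cost, when the horizon may grow on-line (Proposition \ref{propanyW}). For a prescribed stage cost and a bounded horizon, it is false (Example \ref{exbounded}).
\end{enumerate}

The free horizon, the shift argument that goes with it and the geometric reduction of the weight come from \cite{Alamir2016}. Disturbances are handled by uniform continuity as in \cite{Polver2025}. Self-tuning terminal weights \cite{Muller2013}, on-line Lyapunov tests \cite{Pannek2011}, adaptive horizons \cite{Krener2016} and weights that increase along the horizon \cite{Alamir2018} have been used in other MPC settings. Lowering a price just enough to make continuation worthwhile is also the idea behind the prevailing charge in Weber's proof of the Gittins index theorem \cite{Weber1992}.

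Section \ref{secdef} gives the notation and the assumptions. Section \ref{secform} defines the controller and proves the main results. Section \ref{secimpl} deals with computation, Section \ref{secex} contains two examples, and Section \ref{secconc} concludes.

\section{Definitions and notation}\label{secdef}
Consider the system
\begin{equation}\label{system}
x_{k+1}=f(x_k,u_k,w_k),
\end{equation}
with state $x\in\mathbb R^n$, control $u\in\UU\subset\mathbb R^m$ and disturbance $w\in\D\subset\mathbb R^p$. The state must remain in a set $\G$. The nominal setting of \cite{Alamir2016} is $\D=\{0\}$. The classes $\mathcal K$, $\Kinf$ and $\mathcal{KL}$ have their usual meaning. A stage cost $L$ and a function $W$ are given.

\begin{hyp}\label{hypreg}
The sets $\G$, $\UU$, $\D$ are compact, $0\in\G$ and $0\in\D$. The maps $f$, $L$ and $W$ are continuous and $W$ is positive definite on $\G$. Moreover, $L(x,u)\ge Q(x)$ on $\G\times\UU$ for some continuous positive definite $Q$.
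\end{hyp}
This assumption is in force throughout the paper.

Fix a horizon bound $N$. A \emph{plan} is a pair $(\bm u,q)$ with $q\in\{1,\dots,N\}$ and $\bm u=(\bm u_1,\dots,\bm u_q)\in\UU^q$. The state predicted after $\ell$ steps from $x$, with zero disturbance, is $\bm x^{\bm u}_\ell(x)$, and
\begin{equation}
\Phi(x,\bm u,q):=\sum_{\ell=1}^q L(\bm x^{\bm u}_\ell(x),\bm u_\ell).
\end{equation}
A plan is \emph{admissible} at $x\in\G$, written $(\bm u,q)\in\A(x)$, if it keeps the next $q$ states in $\G$ for every disturbance sequence in $\D^q$. Two facts follow from this definition. For each $q$, the admissible pairs $(x,\bm u)$ form a compact set. If $(\bm u,q)\in\A(x)$ and $w\in\D$, then $f(x,\bm u_1,w)\in\G$ and, when $q>1$, the \emph{shifted plan} $((\bm u_2,\dots,\bm u_q),q-1)$ is admissible at $f(x,\bm u_1,w)$.

\begin{hyp}\label{hypcontr}
There is $\gamma\in(0,1)$ such that every $x\in\G$ has a plan $(\bm u,q)\in\A(x)$ with $W(\bm x^{\bm u}_q(x))\le\gamma W(x)$.
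\end{hyp}
This makes $\G$ controlled-invariant. For $\D=\{0\}$, every admissible plan can therefore be extended to length $N$, and Assumption \ref{hypcontr} is equivalent to \cite[Assumption 2]{Alamir2016}. It does not imply that the origin can be stabilized.

\begin{example}\label{exnotstab}
Let $x=(y,v)\in\G=[-1,1]^2$, $\UU=[-1,1]$, $W(x)=\|x\|^2$ and
\[
y^+=\bigl(1-\max\{u-\tfrac12,0\}\bigr)y,\qquad v^+=u.
\]
The controls $(1,0)$ lead to $(y/2,0)$, so Assumption \ref{hypcontr} holds with $N=2$ and $\gamma=1/4$. If $y_0\ne0$, then $y_k$ never vanishes, and it is eventually constant whenever $v_k\to0$. Hence no control sequence makes the state converge to zero.
\end{example}

Some local requirement is thus unavoidable. We use the following one.
\begin{hyp}\label{hypsmall}
The plans in Assumption \ref{hypcontr} can be selected so that $\Phi(x,\bm u,q)$ is zero at $x=0$ and tends to zero as $x\to0$.
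\end{hyp}

\begin{rem}
Assumption \ref{hypsmall} replaces \cite[Assumption 4]{Alamir2016}. The latter only concerns the controllable part of the linearization and is satisfied in Example \ref{exnotstab}. Given Assumption \ref{hypcontr}, Assumption \ref{hypsmall} holds if small states can be steered to zero within $N$ steps at vanishing cost, which is the usual hypothesis for terminal equality constraints. It does not require that any part of the state be steered exactly to zero. Comparable conditions are the $\mathcal K$-boundedness in \cite{Noroozi2019} and the small control property in \cite{Furnsinn2022}.
\end{rem}

\begin{rem}
As in \cite{Alamir2016}, feasibility is built into Assumption \ref{hypcontr}. In \cite{Polver2025} it is obtained from an auxiliary invariant set and an upper bound on $\gamma$, and Assumption \ref{hypsmall} is not made. The two sets of hypotheses are therefore not nested.
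\end{rem}

An elementary fact provides all the comparison functions that we need.
\begin{lemma}\label{lemmaj}
Let $K\ni0$ be compact. {\bf If} $A$ is continuous and positive definite on $K$, and $B:K\to\mathbb R_+$ is bounded with $B(x)\to B(0)=0$ as $x\to0$, {\bf then} $B\le\sigma\circ A$ for some concave $\sigma\in\Kinf$.
\end{lemma}
\begin{proof}
The function $s(r):=\sup\{B(x): x\in K,\ A(x)\le r\}$ is bounded, and $s(r)\to s(0)=0$ as $r\to0$ by compactness. Let $\hat s$ be the infimum of all majorants of $s$ of the form $\eta+Cr$ with $\eta,C\ge0$. It is concave and nondecreasing. Such a majorant exists for every $\eta>0$, so $\hat s(r)\to\hat s(0)=0$ as $r\to0$. Take $\sigma(r)=\hat s(r)+r$.
\end{proof}

Under Assumptions \ref{hypreg}--\ref{hypsmall}, there is consequently a concave $\sigma\in\Kinf$ such that every $x\in\G$ has an admissible plan with
\begin{equation}\label{goodplan}
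W(\bm x^{\bm u}_q(x))\le\gamma W(x),\qquad \Phi(x,\bm u,q)\le\sigma(W(x)).
\end{equation}
Any such $\sigma$ may be used below. It enters the estimates but not the controller.

A closed loop is \emph{input-to-state stable (ISS) on $\G$} if there are $b\in\mathcal{KL}$ and $g\in\mathcal K$ such that
\begin{equation}\label{iss}
\|x_k\|\le b(\|x_0\|,k)+g\Bigl(\max_{i<k}\|w_i\|\Bigr)
\end{equation}
for all $k\ge0$, all $x_0\in\G$, all disturbances in $\D$ and all choices among optimal plans. It is \emph{asymptotically stable on $\G$} if \eqref{iss} holds for $w\equiv0$.

\section{The contractive formulation}\label{secform}
A \emph{weight profile} is a bounded nondecreasing function $z:(0,\infty)\to(0,\infty)$. The value $z(t)$ is the price of one more unit of stage cost once $t$ units have been spent. Put
\[
\rho_z(s):=\int_0^s z(t)\,dt.
\]
Then $\rho_z\in\Kinf$, it is Lipschitz with constant $\sup z$, and the monotonicity of $z$ gives
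\begin{equation}\label{superadd}
\rho_z(s+s')\ge\rho_z(s)+\rho_z(s').
\end{equation}
Given $\lambda\in(0,1]$, the problem $\mathcal P(x,z)$ is
\begin{equation}\label{problem}
J^*(x,z):=\min_{(\bm u,q)\in\A(x)}J^{(x,z)}(\bm u,q),\qquad
J^{(x,z)}(\bm u,q):=\lambda^{-q}\Bigl[\rho_z\bigl(\Phi(x,\bm u,q)\bigr)+W(\bm x^{\bm u}_q(x))\Bigr].
\end{equation}
The minimum is attained whenever $\A(x)\neq\emptyset$. Otherwise we set $J^*(x,z)=\infty$.

\begin{rem}\label{remsame}
For a constant profile, $\lambda=1$ and $\D=\{0\}$, this is the problem of \cite{Alamir2016} divided by $\alpha$, so that our $z$ stands for the ratio $z/\alpha$ of that paper. The penalty there is the least value of $W$ along the plan. Truncating a plan where this value is reached shows that the two problems have the same optimal value and the same shortest optimal plans. A value $\lambda<1$ is only needed to prescribe a decay rate.
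\end{rem}

The weight is updated as follows. Choose $\bar z>0$ and $\beta\in(0,1)$, and put $z_{-1}\equiv\bar z$ and $\varepsilon_j:=\beta^j\bar z$. At instant $k$, trial profiles $z_k^{(j)}$, $j\ge0$, are formed by one of two laws:
\begin{align}
\text{scalar law:}\quad z_k^{(j)}(t)&:=\min\{z_{k-1}(t),\varepsilon_j\},\label{scalarlaw}\\
\text{profile law:}\quad z_k^{(j)}(t)&:=
\begin{cases}
\min\{z_{k-1}(t),\varepsilon_j\}&\text{if } t\le W(x_k)/\varepsilon_j,\\
z_{k-1}(t)&\text{otherwise.}
\end{cases}\label{profilelaw}
\end{align}
Both preserve monotonicity in $t$, and \eqref{scalarlaw} only produces constant profiles. Let $j_k$ be the least $j\ge0$ with $J^*(x_k,z_k^{(j)})\le W(x_k)$, and set $z_k:=z_k^{(j_k)}$. Thus
\begin{equation}\label{test}
V_k:=J^*(x_k,z_k)\le W(x_k).
\end{equation}
The applied control $u_k$ is the first control of any optimal plan of $\mathcal P(x_k,z_k)$. Note that \eqref{test} is checked after the optimization, and that its right-hand side depends only on the current state. We write
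\[
\rho_k:=\rho_{z_k},\qquad \hat x_{k+1}:=f(x_k,u_k,0),\qquad L_k:=L(\hat x_{k+1},u_k).
\]

The analysis starts with a lower bound on the weight. For $\lambda^N>\gamma$, define
\begin{equation}\label{omega}
\delta:=\lambda^N-\gamma,\qquad
\omega(r):=\max\Bigl\{\frac r{\bar z},\frac{\sigma(r)}{\beta\delta}\Bigr\},\qquad
\zeta(r):=\frac r{\omega(r)}\quad(r>0).
\end{equation}
Then $\omega\in\Kinf$ and $\zeta\le\bar z$. Since $\sigma$ is concave, $\zeta$ is nondecreasing.

\begin{lemma}\label{lemsearch}
{\bf If} Assumptions \ref{hypreg}--\ref{hypsmall} hold, $\lambda^N>\gamma$ and $x_k\in\G$, {\bf then} $j_k$ is finite under either law. Moreover, $j_k=0$ when $x_k=0$, and otherwise
\begin{equation}\label{epslow}
\varepsilon_{j_k}\ge\zeta(W(x_k)).
\end{equation}
\end{lemma}
\begin{proof}
Let $r=W(x_k)$ and take the plan of \eqref{goodplan} at $x_k$. If $r=0$, its cost is zero and $j_k=0$. Let $r>0$ and suppose that
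\begin{equation}\label{suff}
\varepsilon_j\le\delta r/\sigma(r).
\end{equation}
Then $\Phi\le\sigma(r)\le r/\varepsilon_j$, so $z_k^{(j)}\le\varepsilon_j$ on $(0,\Phi]$ under either law. The cost of the plan is therefore at most
\[
\lambda^{-N}\bigl[\varepsilon_j\sigma(r)+\gamma r\bigr]\le\lambda^{-N}(\delta+\gamma)r=r,
\]
and trial $j$ succeeds. Hence $j_k$ is finite. If $j_k=0$, then $\varepsilon_{j_k}=\bar z\ge\zeta(r)$. If $j_k\ge1$, then \eqref{suff} fails for $j_k-1$, so $\varepsilon_{j_k}>\beta\delta r/\sigma(r)\ge\zeta(r)$.
\end{proof}

A state close to the origin may call for a very low price. Under the profile law, this price only applies to a small amount of stage cost. This yields a bound that is independent of the past.

\begin{corollary}\label{corprofile}
Under the conditions of Lemma \ref{lemsearch}, {\bf if} the profile law is used, {\bf then} for every sequence of states in $\G$,
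\begin{equation}\label{rholow}
\rho_k(s)\ge\omega^{-1}(s/2)\qquad\text{for all } k\ge0,\ s\ge0.
\end{equation}
\end{corollary}
\begin{proof}
The function $\underline z(t):=\zeta(\omega^{-1}(t))=\omega^{-1}(t)/t$ is nondecreasing, and $\underline z\le\bar z=z_{-1}$. Suppose that $z_k(t)<z_{k-1}(t)$ for some $t>0$, and put $r=W(x_k)$. Then $r>0$ and $z_k(t)=\varepsilon_{j_k}$. By \eqref{profilelaw} and \eqref{epslow}, $t\le r/\varepsilon_{j_k}\le\omega(r)$. Hence $r\ge\omega^{-1}(t)$ and $z_k(t)\ge\zeta(r)\ge\underline z(t)$. By induction, $z_k\ge\underline z$ for all $k$. For $s>0$, it follows that
\[
\rho_k(s)\ge\int_{s/2}^s\underline z(t)\,dt\ge\frac s2\,\underline z(s/2)=\omega^{-1}(s/2).\qedhere
\]
\end{proof}

The next two lemmas do not depend on how the profiles are produced. Call a closed-loop trajectory in $\G$ a \emph{tested run} if its profiles satisfy $\bar z\ge z_0\ge z_1\ge\cdots$ and \eqref{test} holds at every instant.

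\begin{lemma}\label{lemdescent}
There is $\kappa\in\Kinf$ such that every tested run satisfies
\begin{align}
W(x_{k+1})&\le W(\hat x_{k+1})+\kappa(\|w_k\|),\label{Wpert}\\
\rho_k(L_k)&\le V_k,\label{firststep}\\
V_{k+1}&\le\lambda V_k-\rho_k(L_k)+\kappa(\|w_k\|).\label{descent}
\end{align}
\end{lemma}
\begin{proof}
Let $x\in\G$, $(\bm u,q)\in\A(x)$ and $w\in\D$. Denote by $\Phi^+(w)$ and $W^+(w)$ the accumulated stage cost and the final value of $W$ predicted for the shifted plan from $f(x,\bm u_1,w)$. For $q=1$, set $\Phi^+(w)=0$ and $W^+(w)=W(f(x,\bm u_1,w))$. For each $q$, these are continuous functions of $(x,\bm u,w)$ on a compact set. By uniform continuity and Lemma \ref{lemmaj}, there is $\kappa\in\Kinf$, independent of $(x,\bm u,q)$, with
\begin{equation}\label{modulus}
\lambda^{-N}\Bigl(\bar z\,|\Phi^+(w)-\Phi^+(0)|+|W^+(w)-W^+(0)|\Bigr)\le\kappa(\|w\|).
\end{equation}
Applied to the admissible plan $(u_k,1)$ at $x_k$, this gives \eqref{Wpert}.

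Now let $(\bm u,q)$ be the optimal plan used at instant $k$, with accumulated stage cost $\Phi$. Inequality \eqref{firststep} follows from $L_k\le\Phi$ and $\lambda\le1$. Next,
\[
V_{k+1}\le\lambda^{1-q}\bigl[\rho_k(\Phi^+(w_k))+W^+(w_k)\bigr].
\]
For $q=1$, this is the test \eqref{test} at instant $k+1$. For $q>1$, it holds because the shifted plan is admissible at $x_{k+1}$ and $\rho_{k+1}\le\rho_k$. We have $\Phi^+(0)=\Phi-L_k$ and $W^+(0)=W(\bm x^{\bm u}_q(x_k))$. By \eqref{modulus} and \eqref{superadd},
\begin{align*}
V_{k+1}&\le\lambda^{1-q}\bigl[\rho_k(\Phi)-\rho_k(L_k)+W(\bm x^{\bm u}_q(x_k))\bigr]+\kappa(\|w_k\|)\\
&=\lambda V_k-\lambda^{1-q}\rho_k(L_k)+\kappa(\|w_k\|).
\end{align*}
Since $\lambda^{1-q}\ge1$, this proves \eqref{descent}.
\end{proof}

A small value of $V_k$ does not by itself make the state small, because the weight may be small too. The following lemma gives the additional condition that is needed. Its second half is the usual comparison argument for ISS \cite{Jiang2001}.

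\begin{lemma}\label{lemiss}
Let $\varrho\in\Kinf$. There are $b\in\mathcal{KL}$ and $g\in\mathcal K$ such that, {\bf if} a tested run satisfies $\rho_k(L_k)\ge\varrho(L_k)$ for all $k$, {\bf then} it satisfies \eqref{iss}.
\end{lemma}
\begin{proof}
By Lemma \ref{lemmaj}, there is $\chi\in\Kinf$ with $\chi\circ W\le\varrho\circ Q$ on $\G$. Put $s_k:=W(\hat x_{k+1})$, so that $\chi(s_k)\le\varrho(L_k)\le\rho_k(L_k)$. From \eqref{test}, \eqref{Wpert} and \eqref{descent},
\[
V_{k+1}\le\min\{s_k,\ V_k-\chi(s_k)\}+\kappa(\|w_k\|).
\]
Let $\theta:=(\mathrm{id}+\chi)^{-1}$, so that $\mathrm{id}-\theta=\chi\circ\theta\in\Kinf$. If $s_k>\theta(V_k)$, then $V_k-\chi(s_k)\le V_k-\chi(\theta(V_k))=\theta(V_k)$. In all cases, therefore,
\begin{equation}\label{comparison}
V_{k+1}\le\theta(V_k)+\kappa(\|w_k\|).
\end{equation}
Fix $k$ and put
\[
\bar\kappa:=\kappa\bigl(\max_{i\le k}\|w_i\|\bigr),\qquad c:=(\mathrm{id}-\theta)^{-1}(2\bar\kappa),\qquad \theta_1:=\tfrac12(\mathrm{id}+\theta).
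\]
For $v\ge c$ we have $\theta(v)+\bar\kappa\le\theta_1(v)$. Hence \eqref{comparison} gives $V_{i+1}\le\theta_1(\max\{V_i,c\})$ for $i\le k$. Since $\theta_1(c)\le c$ and $V_0\le W(x_0)$, induction yields $V_k\le\max\{\theta_1^k(W(x_0)),c\}$, where $\theta_1^k$ is the $k$-th iterate. By \eqref{firststep}, $s_k\le\chi^{-1}(V_k)$, and \eqref{Wpert} gives
\[
W(x_{k+1})\le\chi^{-1}\bigl(\theta_1^k(W(x_0))\bigr)+\chi^{-1}(c)+\bar\kappa .
\]
The function $\theta_1\in\Kinf$ satisfies $\theta_1(r)<r$ for $r>0$, so $(r,k)\mapsto\theta_1^k(r)$ is of class $\mathcal{KL}$. Finally, $W(x)$ lies between two $\Kinf$ functions of $\|x\|$ by Lemma \ref{lemmaj}. This gives \eqref{iss} for $k\ge1$, and enlarging $b$ covers $k=0$.
\end{proof}

These results combine into the main statement of the paper.

\begin{proposition}\label{propmain}
{\bf Assume that}:
\begin{enumerate}
\item Assumptions \ref{hypreg}--\ref{hypsmall} hold;
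\item $\bar z>0$ and $\beta\in(0,1)$ are arbitrary, and $\lambda=1$ or, more generally, $\gamma^{1/N}<\lambda\le1$.
\end{enumerate}
{\bf Then}, under either law and for every $x_0\in\G$, the controller is defined at all instants and keeps the state in $\G$. Moreover:
\begin{enumerate}
\item[(a)] Under the profile law, the closed loop is ISS on $\G$.
\item[(b)] Under either law, the closed loop is asymptotically stable on $\G$. For $w\equiv0$ and all $k\ge0$,
\begin{equation}\label{rate}
V_k\le\lambda^kW(x_0),\qquad L(x_{k+1},u_k)\le\omega\bigl(\lambda^kW(x_0)\bigr),
\end{equation}
and, with a possibly infinite right-hand side,
\begin{equation}\label{perf}
\sum_{k=0}^\infty L(x_{k+1},u_k)\le\int_0^{V_0}\frac{\omega(r)}r\,dr .
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
If $x_k\in\G$, then $j_k$ is finite by Lemma \ref{lemsearch}, and $x_{k+1}\in\G$ by admissibility. Every closed-loop trajectory is thus defined for all $k$ and is a tested run. Part (a) follows from Corollary \ref{corprofile} and Lemma \ref{lemiss} with $\varrho(s)=\omega^{-1}(s/2)$.

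For part (b), let $w\equiv0$. By \eqref{descent}, $V_{k+1}\le\lambda V_k$, which gives the first inequality in \eqref{rate}. If $V_k=0$, then $L_k=0$ by \eqref{firststep}. Suppose that $V_k>0$. For every $i\le k$ we have $W(x_i)\ge V_i\ge V_k$, so $\varepsilon_{j_i}\ge\zeta(V_k)$ by \eqref{epslow}. Each value of $z_k$ is either $\bar z$ or one of these numbers. Therefore $z_k(t)\ge\zeta(V_k)$ for all $t$, and \eqref{descent} gives
\begin{equation}\label{key}
\zeta(V_k)L_k\le\rho_k(L_k)\le V_k-V_{k+1}.
\end{equation}
Three conclusions follow.

First, $L_k\le V_k/\zeta(V_k)=\omega(V_k)$, which completes \eqref{rate}.

Second, since $\omega(r)/r$ is nonincreasing,
\[
L_k\le(V_k-V_{k+1})\frac{\omega(V_k)}{V_k}\le\int_{V_{k+1}}^{V_k}\frac{\omega(r)}r\,dr,
\]
and summation gives \eqref{perf}.

Third, if $L_k>0$, then $V_k\ge\omega^{-1}(L_k)$ and \eqref{key} give
\[
\rho_k(L_k)\ge\zeta(\omega^{-1}(L_k))\,L_k=\omega^{-1}(L_k).
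\]
The inequality $\rho_k(L_k)\ge\omega^{-1}(L_k)$ is trivial when $L_k=0$. Lemma \ref{lemiss} with $\varrho=\omega^{-1}$ now gives asymptotic stability.
\end{proof}

By Remark \ref{remsame}, part (b) with the scalar law and $\lambda=1$ concerns the optimization problem of \cite{Alamir2016} itself, with the same horizon bound and an arbitrary $\alpha>0$. In part (a), Corollary \ref{corprofile} holds whatever the past. Hence \eqref{iss} can be restarted at any instant with the same $b$ and $g$, without resetting the controller.

\begin{rem}
If $\lambda<1$, $\sigma(r)=Cr^a$ and $Q(x)\ge c\|x\|^{a'}$ for positive constants $C,a,c,a'$, then \eqref{rate} gives exponential convergence of the state. The limit $\gamma^{1/N}$ cannot be lowered by any controller. Indeed, $x^+=\gamma^{1/(2N)}x$ on $[-1,1]$, with $W=L=x^2$, satisfies \eqref{goodplan} with $\sigma(r)=Nr$. Here $\omega$ is linear, while $L_k=\gamma^{(k+1)/N}W(x_0)$.
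\end{rem}

The bound \eqref{perf} also relates the scheme to optimal control. For $\D=\{0\}$, let $V_\infty(x)$ be the infimum of $\sum_{\ell\ge1}L(\bm x^{\bm u}_\ell(x),\bm u_\ell)$ over the infinite sequences in $\UU$ that keep the state in $\G$.

\begin{corollary}\label{coropt}
Let $\D=\{0\}$ and $\lambda=1$. {\bf If} Assumptions \ref{hypreg}--\ref{hypsmall} hold and $\int_0^1\sigma(r)r^{-1}dr<\infty$, {\bf then} there are numbers $\bar z_M>0$, $M\ge N$, with the following property. Under either law, with horizon bound $M$ and $\bar z=\bar z_M$, the closed-loop cost tends to $V_\infty(x_0)$ as $M\to\infty$, uniformly in $x_0\in\G$.
\end{corollary}
\begin{proof}
Property \eqref{goodplan} persists for $M\ge N$. Put $I(v):=\frac1{\beta(1-\gamma)}\int_0^v\sigma(r)r^{-1}dr$. By \eqref{perf}, the closed-loop cost is at most $V_0/\bar z+I(V_0)$. Taking $\bar z=1$ shows that $V_\infty<C$ on $\G$ for some constant $C$. Let $W\le\sigma_1\circ Q$ with $\sigma_1\in\Kinf$, and put $\eta_M:=\sigma_1(C/M)$.

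Along any admissible infinite sequence of cost at most $C$, one of the first $M$ predicted states has $Q\le C/M$, hence $W\le\eta_M$. Truncating there and using $z_0\le\bar z$ gives $V_0\le\bar zV_\infty(x_0)+\eta_M$. With $\bar z_M:=\sqrt{\eta_M}$, the closed-loop cost lies between $V_\infty(x_0)$ and
\[
V_\infty(x_0)+\sqrt{\eta_M}+I\bigl(C\sqrt{\eta_M}+\eta_M\bigr).
\]
The last two terms tend to zero and do not depend on $x_0$.
\end{proof}

We now relax the contraction assumption in two ways. First, no uniform factor $\gamma$ is needed if the profile is designed off-line. The controller then has no internal state.

\begin{proposition}\label{propstatic}
Let Assumption \ref{hypreg} hold and $\lambda=1$. The following are equivalent:
\begin{enumerate}
\item[(i)] There are $d,\sigma\in\Kinf$ such that every $x\in\G$ has an admissible plan with
\[
W(\bm x^{\bm u}_q(x))\le W(x)-d(W(x)),\qquad \Phi(x,\bm u,q)\le\sigma(W(x)).
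\]
\item[(ii)] There is a weight profile $z$ with $J^*(x,z)\le W(x)$ for all $x\in\G$.
\end{enumerate}
{\bf If} $z$ is as in (ii), {\bf then} the static feedback defined by $\mathcal P(x,z)$ makes the closed loop ISS on $\G$.
\end{proposition}
\begin{proof}
Assume (i). Put $e:=d\circ\sigma^{-1}$, choose $S>\sigma(\max_\G W)$ and let $z(t):=e(\min\{t,S\})/S$. For $s\le S$ we have $\rho_z(s)\le s\,e(s)/S\le e(s)$. The plan in (i) thus satisfies $\rho_z(\Phi)\le d(W(x))$, which gives (ii).

Assume (ii), and let $x'$ be the final state of an optimal plan at $x$. Then $\Phi\le\rho_z^{-1}(W(x))$. Choose $\chi\in\Kinf$ with $\chi\circ W\le\rho_z\circ Q$. Since $\Phi\ge Q(x')$, we get $W(x')+\chi(W(x'))\le W(x)$. So (i) holds with $\sigma=\rho_z^{-1}$ and $d=\mathrm{id}-(\mathrm{id}+\chi)^{-1}$.

Finally, with $z_k\equiv z$ and $\bar z=\sup z$, every closed-loop trajectory is a tested run. Lemma \ref{lemiss} applies with $\varrho=\rho_z$.
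\end{proof}

Second, in the nominal setting, $W$ can be chosen with no reference to the dynamics if the horizon is tuned together with the weight. For $x\in\G\setminus\{0\}$, let
\[
\underline Q(x):=\min\{Q(y): y\in\G,\ W(y)\ge W(x)/2\}>0.
\]
Start from $N_{-1}=1$. At instant $k$, solve trial $j$ with the horizon bound
\begin{equation}\label{horizonlaw}
N_k^{(j)}:=\max\Bigl\{N_{k-1},\ 1+\Bigl\lfloor\frac{W(x_k)}{\varepsilon_j\underline Q(x_k)}\Bigr\rfloor\Bigr\},
\end{equation}
or with $N_k^{(j)}:=N_{k-1}$ if $x_k=0$. Then set $N_k:=N_k^{(j_k)}$.

\begin{proposition}\label{propanyW}
Let Assumption \ref{hypreg} hold with $\D=\{0\}$, and let $\lambda=1$. {\bf Assume that}, for some $\sigma_0\in\Kinf$, every $x\in\G$ has an infinite control sequence in $\UU$ that keeps the state in $\G$ and satisfies
\begin{equation}\label{costcontr}
\sum_{\ell=1}^\infty L(\bm x^{\bm u}_\ell(x),\bm u_\ell)\le\sigma_0(\|x\|).
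\end{equation}
{\bf Then}, for every continuous positive definite $W$, every $\bar z>0$ and every $\beta\in(0,1)$, the scalar law combined with \eqref{horizonlaw} is well defined and makes the closed loop asymptotically stable on $\G$.
\end{proposition}
\begin{proof}
By Lemma \ref{lemmaj}, $\sigma_0(\|x\|)\le\sigma(W(x))$ on $\G$ for a concave $\sigma\in\Kinf$. Define $\omega$ and $\zeta$ as in \eqref{omega}, with $\delta=1/2$. At $x_k=0$, the first control in \eqref{costcontr} is a plan of zero cost, so $j_k=0$.

Let $r=W(x_k)>0$. The trajectory in \eqref{costcontr} tends to zero, so there is a first $q\ge1$ with $W(\bm x^{\bm u}_q(x_k))\le r/2$. Each of the $q-1$ earlier predicted states contributes at least $\underline Q(x_k)$ to the sum. If \eqref{suff} holds, then
\[
(q-1)\,\underline Q(x_k)\le\sigma(r)\le r/\varepsilon_j,
\]
so $q\le N_k^{(j)}$. The cost of this plan in trial $j$ is at most $\varepsilon_j\sigma(r)+r/2\le r$. Thus \eqref{suff} again implies that trial $j$ succeeds, and the conclusions of Lemma \ref{lemsearch} follow as before.

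Since $N_k$ is nondecreasing, the shifted plan remains available at the next instant. There is no disturbance, so \eqref{modulus} is not needed and \eqref{Wpert}--\eqref{descent} hold without the terms in $\kappa$. The proofs of Lemma \ref{lemiss} and Proposition \ref{propmain}(b) use only these inequalities, \eqref{test} and \eqref{epslow}. They apply unchanged.
\end{proof}

Condition \eqref{costcontr} holds whenever some MPC law keeps the state in $\G$ and has a value function, nonnegative and bounded by a $\Kinf$ function of $\|x\|$, that decreases by a fixed fraction of this stage cost. It also holds, for a suitable $L$, whenever each $x\in\G$ has an admissible trajectory with $\|x_k\|\le b(\|x\|,k)$ for a common $b\in\mathcal{KL}$. Indeed, by \cite[Proposition 7]{Sontag1998} there are $a_1,a_2\in\Kinf$ with $a_1(b(r,k))\le a_2(r)e^{-k}$, and one can take $L(x,u)=a_1(\|x\|)$. In this sense, Proposition \ref{propanyW} confirms the conjecture of \cite[Section 6]{Alamir2016}. The horizon is finite at each instant, but in general it cannot be kept bounded.

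\begin{example}\label{exbounded}
Let $x^+=(1-ux^2)x$, $\G=[-\frac14,\frac14]$, $\UU=[0,1]$ and $L(x,u)=(1+u)x^4$. For $u=1$ we have $x^2-(x^+)^2\ge x^4\ge L(x^+,1)/2$, so \eqref{costcontr} holds with $\sigma_0(r)=2r^2$. Put $a_i:=4^{-i}$ for $i\ge1$. Let $W$ be the even continuous function that equals $a_i^2$ on $[a_i/2,a_i]$, is affine on $[a_{i+1},a_i/2]$ and vanishes at zero.

Given any $N$, start from $x=a_i$ with $Na_i^2\le1/2$. Each step lowers the state by at most $a_i^3$, so $W$ is constant along every plan. Moreover,
\[
\Phi\ge(1+\bm u_1)(1-\bm u_1x^2)^4x^4\ge(1+\bm u_1)(1-\bm u_1/4)x^4\ge(1+\bm u_1/2)x^4,
\]
and the first inequality is strict if $q>1$. The only optimal plan is therefore $q=1$, $\bm u_1=0$, for every profile and every $\lambda$. The state stays at $a_i$, however the weight is updated.
\end{example}

\section{Implementation issues}\label{secimpl}
Under the scalar law with a fixed horizon bound, all trials with $\varepsilon_j\ge z_{k-1}$ coincide. One problem is therefore solved per instant, plus one for each factor $\beta$ lost by the weight. If $\sigma$ is linear, then $\zeta$ is constant, and \eqref{epslow} bounds the number of these additional problems over the whole run. Under either law and for $x_k\ne0$, \eqref{epslow} gives
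\[
j_k\le\frac{\log\bigl(\bar z/\zeta(W(x_k))\bigr)}{\log(1/\beta)}.
\]
Under the profile law, $z_k$ is a staircase with at most $1+\max_{i\le k}j_i$ values. Hence $\rho_k$ is the maximum of that many affine functions, and it can be represented with a slack variable.

The integer variable $q$ can be handled by solving $N$ independent fixed-horizon problems. In the nominal setting, it can also be removed exactly, by a single problem in continuous variables.

\begin{proposition}\label{proprelax}
{\bf If} $\D=\{0\}$ and Assumptions \ref{hypreg} and \ref{hypcontr} hold, {\bf then} for $x\in\G$ the problem
\begin{equation}\label{relaxed}
\min_{\bm u\in\UU^N,\ \pi\in\mathbb R_+^N}\ \sum_{q=1}^N\pi_q\,J^{(x,z)}\bigl((\bm u_1,\dots,\bm u_q),q\bigr)
\quad\text{under}\quad \sum_{q=1}^N\pi_q=1,\quad \bm x^{\bm u}_\ell(x)\in\G\ \ (\ell\le N)
\end{equation}
has optimal value $J^*(x,z)$. For any minimizer and any $q$ with $\pi_q>0$, the first $q$ controls form an optimal plan of $\mathcal P(x,z)$.
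\end{proposition}
\begin{proof}
Every truncation of a feasible $\bm u$ is an admissible plan. The objective is thus an average of numbers that are at least $J^*(x,z)$. Since $\G$ is controlled-invariant, an optimal plan of length $q$ extends to a feasible $\bm u$, and $\pi_q=1$ attains $J^*(x,z)$. At a minimizer, each term of the average that has positive weight must then equal $J^*(x,z)$.
\end{proof}

For $\D=\{0\}$, Proposition \ref{propmain} therefore remains valid when \eqref{relaxed} is solved in place of \eqref{problem}. As in \cite{Alamir2016,Polver2025}, the problems are in general nonconvex and are assumed to be solved globally.

\section{Illustrative examples}\label{secex}
The first example shows why the update of \cite{Alamir2016} had to be changed. Let $x=(y,v)$ and
\begin{equation}\label{cex}
y^+=\bigl(\tfrac34-v^2\bigr)y,\qquad v^+=u,\qquad |y|\le1,\quad |v|\le\tfrac12,\quad |u|\le\tfrac12,
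\end{equation}
with $W(x)=\|x\|^2$, $L(x,u)=\|x\|^2+u^2$ and $N=2$. The set $\G$ is invariant under all controls. The control $u=0$ gives $L(x^+,0)=W(x^+)\le\frac9{16}W(x)$. It also steers to zero the component $v$, which is the controllable part of the linearization. Thus Assumptions 1--4 of \cite{Alamir2016} hold. Since $\bar L\ge3/2$, condition \eqref{threshold} implies $\alpha>6$.

The controller of \cite{Alamir2016}, with the value $\beta=1/2$ used there, applies the first control of a minimizer of
\begin{equation}\label{oldcost}
z_k\Phi(x_k,\bm u,q)+\alpha\min_{1\le\ell\le q}W(\bm x^{\bm u}_\ell(x_k)).
\end{equation}
It sets $z_{k+1}=z_k/2$ if $W(x_k)\le z_k$, and $z_{k+1}=z_k$ otherwise.

\begin{proposition}\label{propcounter}
{\bf If} $\alpha\ge8/3$, $z_0>0$ and $y_0\ne0$, {\bf then} the state of \eqref{cex} under this controller does not converge to the origin.
\end{proposition}
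\begin{proof}
See Appendix \ref{appcounter}.
\end{proof}

The accumulation property \cite[Corollary 2]{Alamir2016} is not contradicted: the state keeps returning close to the origin, but the excursions in between do not shrink. By contrast, \eqref{goodplan} holds here with $\gamma=9/16$ and $\sigma(r)=r$. Proposition \ref{propmain} gives asymptotic stability for every $\bar z>0$, and exponential stability for $3/4<\lambda<1$.

The second example is the nonholonomic system of \cite{Alamir2016}, with the actuator uncertainty of \cite{Polver2025}. With $x=(y,\xi_1,\xi_2)$ and $u=(\nu_1,\nu_2)$, it reads
\begin{equation}\label{nonhol}
y^+=y+(1+w)\nu_1,\qquad \xi_1^+=\xi_1+\nu_2,\qquad \xi_2^+=\xi_2+y\nu_2 .
\end{equation}
The bounds are $|y|\le4$, $\|\xi\|\le10$, $|\nu_1|\le8$, $|\nu_2|\le0.5$ and $|w|\le0.025$. We take $W(x)=\|x\|^2$ and $L(x,u)=\|x\|^2+0.1\|u\|^2$.

\begin{proposition}\label{propnonhol}
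For system \eqref{nonhol}:
\begin{enumerate}
\item[(a)] Assumptions \ref{hypreg}--\ref{hypsmall} hold with $N=3$ and $\gamma=0.96$, and \eqref{goodplan} holds with $\sigma(r)=C\sqrt r$ for some $C>0$.
\item[(b)] Let $\lambda=1$, let $N$ be arbitrary and let $z>0$ be a constant weight. {\bf If} $x=(0,0,h)$ with $|h|<z/(10(1+z))$, {\bf then} every optimal plan of $\mathcal P(x,z)$ has zero controls.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{appnonhol}.
\end{proof}

By part (b), a scalar weight with a positive floor, which is the device used in \cite{Polver2025}, leaves a segment of closed-loop equilibria for $\mathcal P(x,z)$, whatever the horizon bound. This is akin to the obstruction to quadratic costs found in \cite{Muller2017}. By part (a), the profile law makes the same system ISS with the same quadratic $L$ and $W$ and with $N=3$. For $0.96^{1/3}<\lambda<1$ and $w\equiv0$, \eqref{rate} gives $\|x_{k+1}\|^2\le C'\lambda^{k/2}\|x_0\|$ for some constant $C'$.

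\section{Conclusion and future work}\label{secconc}
Comparing the optimal cost with $W(x)$ is enough to tune the weight of a contraction-based NMPC scheme. For continuous data on compact sets, and when a robustly admissible contraction is available at vanishing cost, this removes the threshold on the terminal penalty and restores nominal asymptotic stability. Restricting each reduction of the weight to a suitable range of costs gives input-to-state stability without offset.

Two questions are left open. Proposition \ref{propanyW} is purely nominal, because the modulus $\kappa$ depends on the horizon bound, and a robust counterpart would be of interest. It would also be useful to know what can be guaranteed with a local solver, which may report a failed test although a successful plan exists.

\appendix
\section{Proof of Proposition \ref{propcounter}}\label{appcounter}
The factor $\frac34-v^2$ lies in $[\frac12,\frac34]$, so $y_k\ne0$ for all $k$. Suppose that $x_k\to0$. Call $k$ a \emph{halving instant} if $W(x_k)\le z_k$. If there were finitely many such instants, $z_k$ would eventually be a positive constant smaller than $W(x_k)$, which contradicts $x_k\to0$. There are therefore infinitely many, and $z_k\to0$.

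We first compute the control for large $k$. The value $y_{k+1}$ does not depend on $u_k$. Put
\[
A_k:=(z_k+\alpha)\,y_{k+1}^2,\qquad s_k:=A_k/z_k>0.
\]
Any plan for which the minimum in \eqref{oldcost} is attained at $\ell=1$ costs at least $A_k$. Consider next the cost of a plan of length two with the penalty taken at $\ell=2$. It is least for $\bm u_2=0$, and with $t:=\bm u_1^2\in[0,\frac14]$ it then equals
\begin{equation}\label{twostep}
z_ky_{k+1}^2+2z_kt+A_k\bigl(\tfrac34-t\bigr)^2 .
\end{equation}
At $t=0$ this is $\bigl(\frac{z_k}{z_k+\alpha}+\frac9{16}\bigr)A_k$, which is less than $A_k$ for large $k$. For such $k$, every optimal plan has length two and minimizes \eqref{twostep}. Hence
\begin{equation}\label{uk}
u_k^2=\min\Bigl\{\tfrac14,\ \max\bigl\{0,\ \tfrac34-1/s_k\bigr\}\Bigr\}.
\end{equation}
Since $u_k=v_{k+1}\to0$, it follows that $\limsup s_k\le4/3$.

At a halving instant,
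\[
\frac{s_{k+1}}{s_k}=2\,\frac{z_{k+1}+\alpha}{z_k+\alpha}\,\bigl(\tfrac34-v_{k+1}^2\bigr)^2,
\]
and the right-hand side tends to $9/8$. Choose $k_0$ such that, for $k\ge k_0$, formula \eqref{uk} holds, $s_{k+1}<\frac{11}{10}\cdot\frac43$, and $s_{k+1}\ge\frac{11}{10}s_k$ whenever $k$ is a halving instant.

Let $k\ge k_0$ be a halving instant. Then $s_k<4/3$, so $v_{k+1}=u_k=0$ by \eqref{uk}. Since $\alpha\ge8/3$,
\[
W(x_{k+1})=y_{k+1}^2\le\frac{z_ks_k}\alpha<\frac{4z_k}{3\alpha}\le\frac{z_k}2=z_{k+1}.
\]
Thus $k+1$ is a halving instant too. By induction, so are all later instants, and $s_k$ grows by a factor of at least $11/10$ at each of them. This contradicts $\limsup s_k\le4/3$. \hfill$\Box$

\section{Proof of Proposition \ref{propnonhol}}\label{appnonhol}
(a) Assumption \ref{hypreg} is clear. For $x\in\G$, choose $s\in\{-1,1\}$ with $s\xi_1\xi_2\ge0$, and put $e:=\xi_1+s\xi_2$. Then $|e|=|\xi_1|+|\xi_2|$, so $\|\xi\|\le|e|\le10\sqrt2$. With $\mu:=0.05$, the controls
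\[
(s-y,\ 0),\qquad(0,\ -\mu e/2),\qquad(-s,\ 0)
\]
belong to $\UU$. For any disturbance, the first state component after one and after two steps is a number $y'$ with $|y'-s|\le1/8$. After three steps, its modulus is at most $1/8+1/40$. The vector $\xi$ changes only at the second step, where it becomes $\xi'=\xi-\frac{\mu e}2(1,y')$. We have
\[
e(\xi_1+y'\xi_2)=e^2+e(y'-s)\xi_2\ge\tfrac78e^2,\qquad 1+y'^2\le4,
\]
and therefore
\[
\|\xi'\|^2\le\|\xi\|^2-\bigl(\tfrac78\mu-\mu^2\bigr)e^2\le0.96\,\|\xi\|^2 .
\]
The plan is thus admissible. Its nominal final state is $(0,\xi')$, so Assumption \ref{hypcontr} holds with $\gamma=0.96$.

Near the origin we use a different plan. Write $\xi_2-y\xi_1=s'\tau^2$ with $s'\in\{-1,1\}$ and $\tau\ge0$. The controls
\[
(-y,\ -\xi_1),\qquad(-s'\tau,\ -\tau),\qquad(s'\tau,\ \tau)
\]
give the nominal states $(0,0,s'\tau^2)$, $(-s'\tau,-\tau,s'\tau^2)$ and $0$. As $x\to0$, these controls and all the perturbed states are $O(\|x\|^{1/2})$, uniformly in the disturbance. On a neighborhood of the origin, the plan is therefore admissible and has $\Phi=O(\|x\|)$. Outside this neighborhood we use the first plan, whose cost is bounded. This gives Assumption \ref{hypsmall} and \eqref{goodplan} with $\sigma(r)=C\sqrt r$.

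(b) For a plan from $(0,0,h)$, denote the predicted states and the controls by superscripts $(\ell)$, and put
\[
E:=\sum_{\ell=1}^q\Bigl[(y^{(\ell)})^2+0.1\|u^{(\ell)}\|^2\Bigr].
\]
Since $y^{(0)}=0$,
\[
|\xi_2^{(q)}-h|\le\frac12\sum_{\ell=1}^q\Bigl[(y^{(\ell-1)})^2+(\nu_2^{(\ell)})^2\Bigr]\le5E,
\]
so $(\xi_2^{(q)})^2\ge h^2-10|h|E$. The cost of the plan is at least
\[
zE+(1+z)(\xi_2^{(q)})^2\ge(1+z)h^2+\bigl(z-10(1+z)|h|\bigr)E .
\]
The zero plan of length one is admissible and costs $(1+z)h^2$. The coefficient of $E$ is positive by assumption, so every optimal plan has $E=0$, and its controls vanish. \hfill$\Box$

\end{document}
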